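# Adjacency of Vertices on Constraint Polytopes: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Γ be a fixed finite set of relations on a finite set. A *Γ-polytope* is the convex hull of the incidence vectors of the solutions of a system of constraints taken from Γ. We determine, for every Γ, the complexity of testing adjacency of vertices on Γ-polytopes. The test is polynomial if, in each relation of Γ, the smallest face containing any two tuples is a binary linear code. In all other cases it is coNP-complete. We also prove that either linear optimization and the recognition of faces are both polynomial on Γ-polytopes, or optimization is NP-hard and already the recognition of triangular faces is coNP-complete. The last problem is coNP-complete on the clique partitioning polytope as well.

## 1. Introduction

Wakabayashi [**22**, 1989] characterized adjacency on the clique partitioning polytope $\mathcal P_n$ and obtained an $O(n^2)$ test. (As she notes, Régnier had found the characterization earlier.) Her paper ends with a contrast: the travelling salesman polytope also comes from an NP-hard problem, yet its non-adjacency relation is NP-complete (Papadimitriou [**18**, 1978]). We ask what separates the two kinds of behaviour.

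Many examples of each kind are known. Adjacency is easy on stable set polytopes (Chvátal [**6**, 1975]), cycle polytopes of binary matroids (Barahona and Grötschel [**2**, 1986]) and Boolean quadric polytopes (Padberg [**17**, 1989]). Common features of such examples were studied by Hausmann and Korte [**13**, 1978] and Matsui and Tamura [**16**, 1995]. Adjacency is hard on set covering polytopes (Matsui [**15**, 1995]), partial order polytopes (Fiorini [**10**, 2003]) and multilinear polytopes of degree three (Del Pia and Xu [**8**, 2026]). The work closest to ours is that of Maksimenko (see [**14**, 2017]), who showed that one family of Matsui's polytopes occurs among the faces of many hard families and is absent from several easy ones. To our knowledge, no classification has been given.

In this paper we give one for all families defined by a fixed finite set of constraint types on a finite domain. This is the setting of Schaefer's theorem on satisfiability [**20**, 1978], without its restriction to two values. Theorem 3.1 says that either adjacency is decided by the rank of an explicit linear system over GF(2), or it is coNP-complete. Which alternative holds can be read off from the polytopes of the single constraints.

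Theorem 4.1 shows that, in this setting, the easy tests on hard polytopes stop at edges: deciding whether three vertices form a face is tractable only when linear optimization is (unless P = NP). We also show that this problem is coNP-complete on $\mathcal P_n$.

## 2. Definitions and Notation

Let $D$ be a finite set and Γ a finite set of nonempty relations $R\subseteq D^k$, of various arities $k$. A *Γ-system* $I$ consists of a finite set $V$ of variables and a list of *constraints* $(R;v_1,\dots,v_k)$ with $R\in\Gamma$ and $v_i\in V$. A *solution* is an $a\in D^V$ with $(a_{v_1},\dots,a_{v_k})\in R$ for every constraint. The set of solutions is $\mathrm{Sol}(I)$.

The *incidence vector* $\chi^a\in\{0,1\}^{V\times D}$ has entry 1 at $(v,\alpha)$ exactly when $a_v=\alpha$. The *Γ-polytope* of $I$ is

$$P(I):=\operatorname{conv}\{\chi^a : a\in \mathrm{Sol}(I)\}.$$

If $D=\{0,1\}$, then $\chi^a\mapsto a$ is an affine isomorphism onto the usual 0/1-polytope, and we identify the two. For example, the *clique partitionings* of $K_n$ are the edge sets which contain exactly two edges of no triangle, and $\mathcal P_n$ is their convex hull.

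We apply polyhedral terms directly to a set $S\subseteq D^V$, and in particular to a relation. A *face* of $S$ is a subset that corresponds to the vertex set of a face of $\operatorname{conv}\{\chi^a:a\in S\}$. Two distinct elements are *adjacent* if they form a face. A *triangle* of $S$ is a face with three elements. We use the following standard facts.

**(F1)** Let $z$ be a convex combination, with positive coefficients, of the vectors $\chi^a$, $a\in L\subseteq S$. The smallest face containing $L$ consists of the elements that have a positive coefficient in some convex representation of $z$. There is a representation which uses all of them, and it can be taken rational if $z$ is rational.

**(F2)** Faces of faces and intersections of faces are faces. If $a\mapsto(a_{v_1},\dots,a_{v_k})$ maps $S$ into $R$, then the preimage of a face of $R$ is a face of $S$. Restricting a variable to a subset of $D$ gives a face. If $|S|\le3$, every subset of $S$ is a face.

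**(F3)** A vertex with no better neighbour maximizes a linear function.

The problem whether a list $L$ of solutions is a face of $\mathrm{Sol}(I)$ belongs to coNP. Indeed, among the convex representations of the barycentre of $L$, maximize the weight outside $L$. By (F1) the optimum is positive exactly when $L$ is not a face, and a basic optimal solution is a certificate of polynomial size.

On 0/1-vectors, $\wedge$, $\vee$ and $\oplus$ denote coordinatewise minimum, maximum and addition modulo 2. We put $\bar t:=\mathbf 1-t$ and $\bar T:=\{\bar t:t\in T\}$. A nonempty set $T\subseteq\{0,1\}^k$ is *linear* if it is closed under $\oplus$. It is *centred* if there are positive integers $p_t$ and $q$ with

$$\sum_{t\in T}p_t=2q,\qquad \sum_{t\in T}p_t\,t=q\mathbf 1. \tag{1}$$

Let $r,s\in R$, and let $F_R(r,s)$ be the smallest face of $R$ containing both. By (F2), each $t$ in this face has $t_i\in\{r_i,s_i\}$ for all $i$. Delete the coordinates with $r_i=s_i$, and in the others write 0 for $r_i$ and 1 for $s_i$. This turns $F_R(r,s)$ into an affinely isomorphic set of 0/1-vectors, denoted by $T_R(r,s)$. It contains $\mathbf 0$ and $\mathbf 1$, and it is centred by (F1). Note that $T_R(s,r)=\overline{T_R(r,s)}$.

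We call $R$ *locally linear* if all the sets $T_R(r,s)$ are linear. Given the list of tuples of $R$, this can be checked in polynomial time by linear programming.

**Lemma 2.1.** *Let $T\subseteq\{0,1\}^k$ be nonempty.*

(i) *If any two adjacent elements of $T$ are comparable, then $T$ is closed under $\wedge$ and $\vee$.*

(ii) *If $T$ is centred and closed under $\wedge$ and $\vee$, then $T$ is linear.*

(iii) *Let $\{J_1,J_2\}$ be a partition of the coordinates such that any two adjacent elements differ only in $J_1$ or only in $J_2$. Then $T$ is the product of its projections to $J_1$ and $J_2$.*

**Proof:** (i) Let $t,t'\in T$ and consider the face $\{u\in T:u\le t\vee t'\}$. Let $u^*$ maximize on it a generic linear function with positive coefficients. By (F3), improving paths in this face lead from $t$ and from $t'$ to $u^*$. They increase in the coordinatewise order, so $u^*=t\vee t'$. The argument for $\wedge$ is symmetric.

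(ii) Call coordinates $i,j$ equivalent if $t_i=t_j$ for all $t\in T$. If $t_i\le t_j$ for all $t\in T$, then $i$ and $j$ are equivalent by (1). Hence the meet of all $t$ with $t_i=1$ is the incidence vector of the class of $i$. The meet of all of $T$ is $\mathbf 0$. So $T$ consists precisely of the incidence vectors of unions of classes.

(iii) Let $t^1,t^2\in T$. For $j=1,2$, take a linear function $c_j$ of the coordinates in $J_j$ whose only maximizer on $\{0,1\}^{J_j}$ is the restriction of $t^j$. Let $u$ maximize $c_1+c_2$ on $T$. A neighbour of $u$ that improved one summand would leave the other unchanged, which is impossible. By (F3), $u$ maximizes both. Thus it agrees with $t^1$ on $J_1$ and with $t^2$ on $J_2$. ∎

## 3. The Complexity of Adjacency on Γ-Polytopes

**Theorem 3.1.** *Let Γ be a finite set of relations on a finite set. Consider the problem of deciding, for a Γ-system $I$ and distinct solutions $a,b$, whether $\chi^a$ and $\chi^b$ are adjacent on $P(I)$. Put $W:=\{v:a_v\ne b_v\}$, and let $Y(a,b)$ be the set of all $y\in\{0,1\}^W$ such that*

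$$(y_{v_i})_{i:\,v_i\in W}\in T_R\big((a_{v_i})_i,(b_{v_i})_i\big)\quad\text{for every constraint }(R;v_1,\dots,v_k). \tag{3.2}$$

(a) *If every relation of Γ is locally linear, then (3.2) is a homogeneous linear system over* GF(2), *and the two vertices are adjacent if and only if its rank is $|W|-1$. In particular, the problem is solvable in polynomial time.*

(b) *Otherwise the problem is coNP-complete, even if no constraint repeats a variable.*

**Proof:** Consider the solutions which take a value in $\{a_v,b_v\}$ at each $v$ and which, on each constraint, lie in the smallest face containing the restrictions of $a$ and $b$. By (F2) they form a face of $\mathrm{Sol}(I)$. Writing 0 for $a_v$ and 1 for $b_v$ maps this face affinely and bijectively onto $Y(a,b)$. Hence, for every Γ,

$$a,b\text{ are adjacent in }\mathrm{Sol}(I)\iff \mathbf 0,\mathbf 1\text{ are adjacent in }Y(a,b). \tag{2}$$

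(a) Here $Y(a,b)$ is a subspace containing $\mathbf 1$. If it equals $\{\mathbf 0,\mathbf 1\}$, these two elements are adjacent. If it contains a further element $y$, it also contains $\bar y$, and $y+\bar y=\mathbf 0+\mathbf 1$ shows that they are not.

(b) Membership in coNP was shown in Section 2. Choose $R\in\Gamma$ and $r,s\in R$ so that $T:=T_R(r,s)$ is not linear and, subject to this, $|T|$ is minimum. Let $R$ have arity $k'$, and assume that $r$ and $s$ differ exactly in the first $k$ coordinates. Fix $p_t$ and $q$ as in (1). Both $T$ and $\bar T$ contain $\mathbf 0$ and $\mathbf 1$, and both are centred with the same $q$.

A third element of $Y(a,b)$ no longer suffices for non-adjacency. We need a convex combination of such elements in which all coordinates, auxiliary ones included, are equal. For this reason our unknowns will be indexed by sets of one fixed size. We first introduce the terminology.

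Let $X_1,\dots,X_k$ be subsets of a finite set Ω. The *pattern* of $\omega\in\Omega$ is the vector in $\{0,1\}^k$ whose $i$-th entry is 1 exactly when $\omega\in X_i$. The sets are determined by the patterns. We call $(X_1,\dots,X_k)$ a *$T$-tuple* if all patterns lie in $T$, and define *$\bar T$-tuples* likewise.

A 0/1-valued function $f$ on a family of subsets of Ω is *admissible* if $(f(X_1),\dots,f(X_k))$ lies in $T$ for every $T$-tuple from the family, and in $\bar T$ for every $\bar T$-tuple. It is *elementary* if it is constant, or has the form $X\mapsto[\omega\in X]$ or $X\mapsto[\omega\notin X]$. Here brackets denote truth values. The functions $[\omega\in X]$ are always admissible.

The first claim is a special case of the classification of Post [**19**, 1941].

**Claim 1.** An admissible function on all subsets of a finite set is elementary.

[Proof of Claim 1]. Such a function is a Boolean operation which, applied coordinatewise, preserves $T$ and $\bar T$. These operations include the constants and are closed under composition.

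Suppose one of them, $f$, depends on at least two arguments. By fixing arguments we obtain a binary operation $h$ that depends on both of its arguments. (Otherwise the increment of $f$ in each argument would be independent of the other arguments, and two nonzero increments would give $f$ three values.)

If $h$ is monotone, it is $\wedge$ or $\vee$. If not, fixing one argument gives negation, and by negating inputs and output of $h$ we obtain $\wedge$ or $\oplus$. Now $\oplus$ does not preserve $T$. If $\wedge$ or $\vee$ preserves both $T$ and $\bar T$, then $T$ is closed under both operations, and is linear by Lemma 2.1(ii). This contradiction proves Claim 1.

Call a list $t^1,\dots,t^m$ *balanced* if its sum is $w\mathbf 1$ for some $w$. Its *classes* are the maximal sets of coordinates on which every $t^j$ is constant.

**Claim 2.** Some balanced list of elements of $T$ has a class whose incidence vector is not in $T\cap\bar T$.

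[Proof of Claim 2]. Assume the contrary. The set $B:=T\cap\bar T$ contains $\mathbf 0$ and is closed under complements. For $u,u'\in B$ the list $u,\bar u,u',\bar u'$ is balanced, and $u\wedge u'$ is either $\mathbf 0$ or the incidence vector of one of its classes. So $B$ is closed under all Boolean operations.

The list containing each $t\in T$ exactly $p_t$ times is also balanced, and every element of $T$ is the incidence vector of a union of its classes. Hence $T=B$, and $T$ is linear. This contradiction proves Claim 2.

Fix such a list $t^1,\dots,t^m$, with sum $w\mathbf 1$, and such a class $C$, with incidence vector $\mathbf 1_C$. A balanced list of length one has a single class, so $m\ge2$. Put $d:=mq$.

**Claim 3.** There is an $n_0\ge d+2$ with the following property. If $|\Omega|\ge n_0$, $f$ is admissible on the $d$-subsets of Ω, and $N\subseteq\Omega$ has $d+2$ elements, then $f$ is elementary on the $d$-subsets of $N$.

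[Proof of Claim 3]. For $0\le j\le d$, colour each $j$-subset $Z$ of $\Omega\setminus N$ by the function $X\mapsto f(X\cup Z)$ on the $(d-j)$-subsets of $N$. The number of colours is bounded in terms of $d$. For large $n_0$, Ramsey's theorem gives a set $M\subseteq\Omega\setminus N$ of size $2d$ on which each of these colourings is constant. For $X\subseteq N$ with $|X|\le d$ we may therefore define

$$g(X):=f(X\cup Z),\qquad\text{where } Z\subseteq M,\ |Z|=d-|X|.$$

We show that $g$ is elementary.

First let $S\subseteq N$ with $|S|\le m$, and let $(X_1,\dots,X_k)$ be a $T$-tuple of subsets of $S$. A pattern $t\in T$ occurs at $n_t\le m\le mp_t$ points of $S$. For each $t$, give the pattern $t$ to $mp_t-n_t$ further points, taken from $M$. At most $2mq=|M|$ points are needed. Give all other points outside $S$ the pattern $\mathbf 0$.

By (1) this defines a $T$-tuple of $d$-sets, whose $i$-th member meets $N$ in $X_i$. Thus $(g(X_1),\dots,g(X_k))\in T$. The same argument applies to $\bar T$. So $g$ is admissible on the subsets of $S$, and is elementary there by Claim 1.

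Since $m\ge2$, at most one $\omega\in N$ has $g(\{\omega\})\ne g(\emptyset)$. Hence there is an elementary function $e$ on the subsets of $N$ which agrees with $g$ on sets of size at most one. An elementary function is determined by these values, so $e$ and $g$ agree on all sets of size at most $m$.

Suppose that they differ somewhere, and let $S$ be a minimal set with $g(S)\ne e(S)$. Then $m<|S|\le d$. Fix $i\in C$ and assign patterns as follows.

- Place the $w$ members $t^j$ of the list with $t^j_i=1$ at distinct points of $S$. If $e$ depends on a point of $S$, avoid that point. This is possible since $|S|>m\ge w$.
- Place the other $m-w$ members at distinct points of $M$.
- Give the pattern $\mathbf 1$ to the remaining points of $S$ and to $d-|S|$ further points of $M$.
- Give all other points the pattern $\mathbf 0$.

We obtain a $T$-tuple $(Z_1,\dots,Z_k)$ with $|Z_l|=w+(|S|-w)+(d-|S|)=d$. For every $l$ we have $Z_l\cap N\subseteq S$ and $e(Z_l\cap N)=e(S)$.

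Moreover, $Z_l\cap N=S$ holds exactly when $t^j_l\ge t^j_i$ for all $j$. As the list is balanced, this means that $l\in C$. By the minimality of $S$,

$$(f(Z_1),\dots,f(Z_k))=\mathbf 1_C\oplus e(S)\mathbf 1,$$

so this vector lies in $T$.

The list $\bar t^1,\dots,\bar t^m$ is balanced, lies in $\bar T$ and also has the class $C$. Repeating the construction with it shows that the same vector lies in $\bar T$. Since $T\cap\bar T$ is closed under complements, it contains $\mathbf 1_C$, contrary to the choice of $C$. This proves Claim 3.

**Claim 4.** If $d'\ge d$ and $|\Omega|\ge d'+n_0$, then every admissible function $f$ on the $d'$-subsets of Ω is elementary.

[Proof of Claim 4]. Let $|U|=d'-2$, and let $\alpha,\beta,\gamma,\delta$ be distinct points outside $U$. Choose $U_0\subseteq U$ of size $d'-d$. Since $\mathbf 1\in T\cap\bar T$, the function $X\mapsto f(U_0\cup X)$ is admissible on the $d$-subsets of $\Omega\setminus U_0$. Claim 3, with $N=(U\setminus U_0)\cup\{\alpha,\beta,\gamma,\delta\}$, gives

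$$f(U\cup\{\alpha,\gamma\})-f(U\cup\{\beta,\gamma\})=f(U\cup\{\alpha,\delta\})-f(U\cup\{\beta,\delta\}).$$

Exchanging points one at a time, we see that $\Delta(\alpha,\beta):=f(X\cup\{\alpha\})-f(X\cup\{\beta\})$ is the same for all $(d'-1)$-sets $X$ avoiding α and β. Taking $X$ to avoid three given points yields $\Delta(\alpha,\beta)+\Delta(\beta,\gamma)=\Delta(\alpha,\gamma)$. Hence $\Delta(\alpha,\beta)=c_\alpha-c_\beta$ for suitable numbers $c_\omega$, and $f(X)=c+\sum_{\omega\in X}c_\omega$ for a constant $c$.

Such functions are known to be elementary (see Filmus and Ihringer [**9**, 2019]). Indeed, normalizing $\min c_\omega=0$ gives $c_\omega\in\{0,1\}$. If both values occurred at least twice, two values of $f$ would differ by 2. So all the $c_\omega$, with at most one exception, are equal. This proves Claim 4.

By a *$T$-system* we mean a finite set of 0/1-unknowns $y_u$ with conditions of the form $(y_{u_1},\dots,y_{u_k})\in T$ or $(y_{u_1},\dots,y_{u_k})\in\bar T$. Unknowns may be repeated within a condition.

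**Claim 5.** From a connected graph $G$ with at least one edge one can construct in polynomial time a $T$-system whose solution set $Y$ has the following properties. If $G$ is not 3-colourable, then $Y=\{\mathbf 0,\mathbf 1\}$. If $G$ is 3-colourable, then $\mathbf 0$ and $\mathbf 1$ are not adjacent in $Y$.

[Proof of Claim 5]. Put

$$\Omega:=\{(\gamma,\gamma',j):\gamma,\gamma'\in\{1,2,3\},\ \gamma\ne\gamma',\ 1\le j\le n_0\},\qquad d':=2n_0=|\Omega|/3.$$

These data do not depend on $G$, and Claim 4 applies to them. Let $X_\gamma$ (resp. $X'_\gamma$) consist of the points whose first (resp. second) entry is γ. These are six distinct $d'$-sets.

Orient $G$ arbitrarily. For each edge $uv$ take unknowns $y_{uv,X}$, one for every $d'$-subset $X$ of Ω. Impose the conditions which say that $f_{uv}:X\mapsto y_{uv,X}$ is admissible. For each node $u$ take unknowns $y_{u,1},y_{u,2},y_{u,3}$. Finally identify $y_{uv,X_\gamma}$ with $y_{u,\gamma}$, and $y_{uv,X'_\gamma}$ with $y_{v,\gamma}$.

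Let $y$ be a solution. By Claim 4, each $f_{uv}$ is the constant 0, some $[\omega\in X]$, some $[\omega\notin X]$, or the constant 1. Accordingly, $\sum_\gamma y_{u,\gamma}$ and $\sum_\gamma y_{v,\gamma}$ are both equal to 0, 1, 2 or 3. As $G$ is connected, this number is the same at all nodes. If it is 0 or 3, then $y=\mathbf 0$ or $y=\mathbf 1$.

Otherwise, colour each node $u$ with the γ for which $y_{u,\gamma}$ differs from the other two values. The ends of $uv$ receive the first two entries of the point ω on which $f_{uv}$ depends. So the colouring is proper.

Conversely, let κ be a proper 3-colouring. For a permutation π of the colours and $1\le j\le n_0$, put

$$y_{uv,X}:=[(\pi\kappa(u),\pi\kappa(v),j)\in X],\qquad y_{u,\gamma}:=[\pi\kappa(u)=\gamma].$$

This is a solution different from $\mathbf 0$ and $\mathbf 1$. As $(\pi,j)$ varies, the point $(\pi\kappa(u),\pi\kappa(v),j)$ runs once through Ω. The average of these solutions is therefore $\frac13\mathbf 1=\frac23\mathbf 0+\frac13\mathbf 1$. By (F1), Claim 5 follows.

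It remains to realize a $T$-system in the form (3.2). One unknown may occur in different positions of $T$ and of $\bar T$, and these positions require different pairs of values $(a_v,b_v)$. We shall tie the corresponding variables together by means of the edges of the face $F_R(r,s)$.

Let $H$ be the graph with the $2k$ nodes $(i,0,1)$ and $(i,1,0)$, $1\le i\le k$. For every ordered pair $(t,t')$ of adjacent elements of $T$, join all the nodes $(i,t_i,t'_i)$ with $t_i\ne t'_i$ to one another.

**Claim 6.** $H$ is connected.

[Proof of Claim 6]. The reversal $(i,\alpha,\beta)\mapsto(i,\beta,\alpha)$ is an automorphism of $H$. Let $H_1$ be a component, and let $J_1$ be the set of coordinates occurring in it. Suppose adjacent elements $t,t'$ differ in a coordinate of $J_1$. Then, after exchanging them if necessary, all nodes $(i,t_i,t'_i)$ with $t_i\neq t_i'$ lie in $H_1$. In particular, $t$ and $t'$ differ only in $J_1$.

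If $J_1\ne\{1,\dots,k\}$, Lemma 2.1(iii) writes $T$ as a product of two sets. Both are centred and contain $\mathbf 0$ and $\mathbf 1$, and one of them, say $T'$, is not linear. By (F1) and (F2), $T'\times\{\mathbf 0\}$ is the smallest face of $T$ containing $(\mathbf 0,\mathbf 0)$ and $(\mathbf 1,\mathbf 0)$. Hence $T'=T_R(r,s')$ for some $s'\in R$, contrary to the minimality of $|T|$.

So every coordinate occurs in $H_1$. If $H_1$ contains both nodes of some coordinate, it equals its own reversal, and $H_1=H$.

Otherwise there is a $z\in\{0,1\}^k$ such that the nodes of $H_1$ are exactly the $(i,z_i,1-z_i)$. Then any two adjacent elements of the centred set $T\oplus z$ are comparable. By Lemma 2.1(i) and (ii), $T\oplus z$ is linear. It contains $z$, so it equals $T$, a contradiction. This proves Claim 6.

Now take the $T$-system of Claim 5. Introduce variables $(u,i,\alpha,\beta)$, where $u$ is the index of an unknown, $1\le i\le k'$, and $\alpha,\beta\in\{r_i,s_i\}$. Let $a$ give such a variable the value α, and let $b$ give it the value β. The Γ-system $I$ applies $R$ to the following tuples of variables, where $i$ runs from 1 to $k'$ and $u_i:=u_1$ for $i>k$:

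- $((u,i,t_i,t'_i))_i$, for every $u$ and every ordered pair $(t,t')$ of adjacent elements of $F_R(r,s)$;
- $((u_i,i,r_i,s_i))_i$, for every condition $(y_{u_1},\dots,y_{u_k})\in T$;
- $((u_i,i,s_i,r_i))_i$, for every condition $(y_{u_1},\dots,y_{u_k})\in\bar T$.

No constraint repeats a variable, and $a$ and $b$ are solutions. The set $W$ contains $2k$ variables for each $u$, one for each node of $H$.

For a constraint of the first kind, $T_R(t,t')=\{\mathbf 0,\mathbf 1\}$. By Claim 6, the conditions (3.2) for these constraints say exactly that, for each $u$, the $2k$ coordinates belonging to $u$ are equal. The other constraints reproduce the conditions of the $T$-system. Hence $Y(a,b)$ is $Y$ with each coordinate repeated $2k$ times.

By (2) and Claim 5, $a$ and $b$ are non-adjacent if and only if $G$ is 3-colourable. This completes the proof. ∎

All relations of arity two are locally linear, over any domain, because a centred subset of $\{0,1\}^2$ contains both or neither of 01 and 10. So are all relations whose polytope is a simplex, such as packing and partitioning constraints and $z=xy$. So are the affine subspaces of $\mathrm{GF}(2)^k$, for which $F_R(r,s)$ consists of all tuples that agree with $r$ and $s$ wherever these agree. Part (a) thus explains the three easy families named in the second paragraph of the Introduction.

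For cardinality constraints we obtain the following list. The cases $(k,\ell,u)=(4,2,2)$ and $(3,1,3)$ go back to Matsui [**15**, 1995].

**Corollary 3.3.** *Fix integers $0\le\ell\le u\le k$. On 0/1-polytopes given by constraints $\ell\le x_{v_1}+\dots+x_{v_k}\le u$, adjacency can be tested in polynomial time if $u\le1$, or $\ell\ge k-1$, or $(\ell,u)=(0,k)$. In all other cases the test is coNP-complete.*

**Proof:** In the listed cases the polytope of the relation is a simplex or the full cube. Otherwise $u\ge2$ and $\ell\le k-2$, and by complementing all variables we may assume $u<k$.

If $\ell=u$, fix $u-2$ coordinates to 1 and $k-u-2$ to 0. This leaves the six vectors of weight two in $\{0,1\}^4$. If $\ell<u$, fix $u-2$ coordinates to 1 and $k-u-1$ to 0. This leaves $\{0,1\}^3\setminus\{\mathbf 1\}$ or $\{0,1\}^3\setminus\{\mathbf 0,\mathbf 1\}$.

Each of these faces is centred and contains two complementary vectors, so it is the smallest face containing them. It has six or seven elements, and the size of a linear set is a power of two. ∎

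The transitivity relation $\{000,100,010,001,111\}$ is centred, with weights $1,1,1,1,2$, and has five elements. So it is not locally linear. The easy test on $\mathcal P_n$ in fact fails to extend to the case where only some of the triangles are constrained.

**Corollary 3.4.** *Given a family $\mathcal S$ of triangles of $K_n$, consider the convex hull of the edge sets which contain exactly two edges of no member of $\mathcal S$. Testing adjacency on this polytope is coNP-complete.*

**Proof:** Claims 1 to 5 did not use the minimality of $|T|$, so they apply when $T$ is the transitivity relation. From the $T$-system of Claim 5 we construct $\mathcal S$ and two edge sets $A,B$.

For each condition take a triangle on three new nodes, whose edges represent its three unknowns. Put these edges in $B\setminus A$ for a $T$-condition, and in $A\setminus B$ for a $\bar T$-condition.

Suppose two distinct edges $xy$ and $x'y'$ represent the same unknown, with $x=x'$ if they share a node. Add new nodes $z,z'$ and the triangles $xyz$, $yzz'$, $zz'y'$, $z'y'x'$. Put $yz,zz',z'y'$ in $B\setminus A$. Each new triangle consists of two consecutive members of the sequence $xy,yz,zz',z'y',y'x'$ and one edge of its own. Put that edge in $A\cap B$ if the other two lie both in $A$ or both in $B$, and in neither set otherwise.

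On each new triangle, $A$ and $B$ give the tuples $\{100,111\}$ or $\{100,010\}$, up to the order of the coordinates. These pairs are adjacent in $T$, so (3.2) equates the two consecutive edges. Thus $Y(A,B)$ is $Y$ with repeated coordinates, and (2) applies. ∎

**Remark 3.5.** Creignou and Hébrard [**7**, 1997] classified the problem of finding a Boolean solution other than $\mathbf 0$ and $\mathbf 1$. When $T=\bar T$, their theorem can replace Claims 1 to 5, since solutions then come in complementary pairs. Encoding a label by the table of an operation, as in Claim 5, is a standard device (see Barto, Bulín, Krokhin and Opršal [**3**, 2021]). So is the use of Ramsey's theorem to simplify operations (see Bodirsky and Pinsker [**4**, 2015]).

The usual reductions by existential quantification do not apply here. The locally linear relation $x+y+z=1$ expresses every Boolean relation once auxiliary variables are allowed (Schaefer [**20**, 1978]).

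## 4. The Triangles of Γ-Polytopes

Stable set polytopes show that edges can be easy to recognize although optimization is hard. We now prove that this does not happen for triangles.

**Theorem 4.1.** *For every finite set Γ of relations on a finite set, one of the following holds.*

(i) *Linear functions can be optimized over $P(I)$ in polynomial time, and it can be decided in polynomial time whether a given list of solutions of $I$ is a face.*

(ii) *The stable set polytope of every graph is affinely isomorphic to a face of a Γ-polytope that can be constructed in polynomial time. Linear optimization over Γ-polytopes is NP-hard, and it is coNP-complete to decide whether three given solutions form a face.*

We need two known results. An operation $f$ on $D$ is *conservative* if its value is always one of its arguments. Let $\mathcal F$ be the set of conservative operations which, applied coordinatewise, preserve all relations of Γ. Call a relation *invariant* if all members of $\mathcal F$ preserve it. By Geiger [**11**, 1968], the invariant relations are those obtained from Γ, equality and the subsets of $D$ by conjunction and existential quantification.

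For $\alpha\neq\beta$, write $f\downarrow(\alpha,\beta)$ if $f(\alpha,\beta)=f(\beta,\alpha)=\beta$. Let $\mathcal M$ be the graph whose nodes are the pairs $(\alpha,\beta)$ for which there are $f,f'\in\mathcal F$ with $f\downarrow(\alpha,\beta)$ and $f'\downarrow(\beta,\alpha)$. Two nodes $(\alpha,\beta)$ and $(\gamma,\delta)$ are joined if no $f\in\mathcal F$ satisfies both $f\downarrow(\alpha,\beta)$ and $f\downarrow(\gamma,\delta)$. The tractable half of the dichotomy of Takhanov [**21**, 2010] states that linear optimization over Γ-polytopes is polynomial if the following conditions hold:

**(T1)** whenever $\alpha\ne\beta$ and $(\alpha,\beta)$ is not a node of $\mathcal M$, some $f\in\mathcal F$ satisfies $f(x,x,y)=f(y,x,x)=f(y,x,y)=y$ for $x,y\in\{\alpha,\beta\}$;

**(T2)** $\mathcal M$ is bipartite.

The dichotomy for optimization is thus Takhanov's. What Theorem 4.1 adds are the assertions about faces.

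**Proof of Theorem 4.1:** We begin with stable set polytopes.

**Claim.** It is coNP-hard to decide whether three given stable sets of a graph form a face of its stable set polytope.

[Proof of the Claim]. A *labelling* of a digraph is a map λ from its nodes to $\mathbb Z_3$ with $\lambda(v)-\lambda(u)\in\{0,1\}$ for each arc $u\to v$. Adding a constant gives another labelling. From a 3-CNF formula we construct a digraph which has a nonconstant labelling if and only if the formula is satisfiable.

Start with a cycle $z_0\to z_1\to z_2\to z_0$. Up to a constant, its labels are $0,0,0$ or $0,1,2$. The *Boolean nodes* are $z_0$, $z_1$, and further nodes $x$ with arcs $z_0\to x\to z_1$. For Boolean nodes $x,y,w$, the gadget $G_1(x,y,w)$ consists of a new node $c$ and the arcs $x\to c$, $y\to c$, $c\to w$. The gadget $G_0(x,y,w)$ is the same with these three arcs reversed.

If the cycle is labelled $0,0,0$, then all Boolean nodes, and hence all gadget nodes, are labelled 0. If it is labelled $0,1,2$, each further Boolean node can be labelled 0 or 1. In this case $G_\varepsilon(x,y,w)$ can be labelled exactly when

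$$\lambda(x)=\lambda(y)\quad\text{or}\quad\lambda(w)=\varepsilon .$$

Indeed, each arc allows two labels for $c$, and any two such pairs intersect. If $\lambda(x)\ne\lambda(y)$, the first two arcs force $\lambda(c)=\varepsilon$, and the third then forces $\lambda(w)=\varepsilon$.

For each variable of the formula take Boolean nodes $x,\bar x$ with the gadgets $G_1(z_1,x,\bar x)$ and $G_0(z_0,x,\bar x)$. They say that $\lambda(\bar x)=1-\lambda(x)$. For each clause $l_1\vee l_2\vee l_3$ take new Boolean nodes $u,u'$ with the gadgets

$$G_1(z_0,u,l_1),\qquad G_1(u,u',l_2),\qquad G_1(u',z_1,l_3).$$

These can be labelled exactly when some $l_j$ has label 1. This completes the digraph.

Let $U$ be its node set. Form a graph on $U\times\mathbb Z_3$ in which each $\{u\}\times\mathbb Z_3$ is a clique, and $(u,i)$ is joined to $(v,i+2)$ for each arc $u\to v$ and each $i$. Its stable sets of size $|U|$ are the labellings. They are the maximum stable sets, so they form a face.

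If the formula is unsatisfiable, this face consists of the three constant labellings. Otherwise let λ be nonconstant. Then $\lambda,\lambda+1,\lambda+2$ have the same barycentre as the three constant labellings, and so these do not form a face. This proves the Claim.

Call a nonempty relation *definable* if it is the image of a face of some $\mathrm{Sol}(I)$ under a map $a\mapsto(a_{v_1},\dots,a_{v_m})$. By (F2), faces, projections and nonempty conjunctions of definable relations are definable. Hence every nonempty invariant relation is definable. For $\alpha\ne\beta$ put

$$N_{\alpha\beta}:=\{(\alpha,\alpha),(\alpha,\beta),(\beta,\alpha)\}.$$

**Case 1.** Some $N_{\alpha\beta}$ is definable.

Let it be the projection of a face $Q$ of $\mathrm{Sol}(I_0)$ to the variables $v_1,v_2$. Take a linear function $c$ which is injective on $Q$. Let $Q'$ consist of the minimizers of $c$ in the three fibres of the projection. Since $N_{\alpha\beta}$ is affinely independent, some affine function $c'$ of the projected coordinates agrees with $c$ on $Q'$. Then $c-c'$ is nonnegative on $Q$ and vanishes exactly on $Q'$. So $Q'$ is a triangle which projects bijectively onto $N_{\alpha\beta}$.

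Given a graph, take a variable for each node and a copy of $I_0$ for each edge, with $v_1,v_2$ identified with the ends of that edge. Consider the solutions whose node variables lie in $\{\alpha,\beta\}$ and whose restriction to each copy lies in $Q'$. By (F2) they form a face.

Taking the set of nodes with value β is a bijection from this face to the stable sets, and it is affine in both directions. A linear function exposing the face is obtained by adding fixed functions, one for each node and each copy. So optimization is NP-hard, and the Claim completes the proof of (ii).

**Case 2.** No $N_{\alpha\beta}$ is definable. We verify (T1) and (T2).

(2.1) Let $\alpha\ne\beta$, and identify $B:=\{\alpha,\beta\}$ with $\{0,1\}$. Let $\rho_n\subseteq B^{B^n}$ be the set of restrictions to $B^n$ of the $n$-ary members of $\mathcal F$. This relation is invariant, and it contains the $n$ projections.

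Suppose first that $\{01,10\}$ is not definable. Two incomparable adjacent elements of $\rho_2$ would project onto it, so there are none. By Lemma 2.1(i), $\rho_2$ contains the meet and the join of the two projections. Thus $(\alpha,\beta)$ is a node of $\mathcal M$.

Suppose now that $\{01,10\}$ is definable. Three distinct 0/1-vectors remain distinct on some two coordinates. So a triangle of $\rho_3$ would give a definable three-element subset of $B^2$, and complementing coordinates by means of $\{01,10\}$ would give $N_{\alpha\beta}$. Hence $\rho_3$ has no triangle.

A two-dimensional 0/1-polytope projects injectively to two coordinates, so it is a triangle or a parallelogram. Thus all 2-faces of $\operatorname{conv}\rho_3$ are centrally symmetric, and a polytope with this property is a Minkowski sum of segments (Bolker [**5**, 1969]). Taken pairwise nonparallel, these segments are translates of edges, so their direction vectors have entries $0,\pm1$. Since the polytope lies in the unit cube, these vectors have disjoint supports. So $\rho_3$ is a product of sets with at most two elements.

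The identities in (T1) determine an operation on $B$. It preserves every set with at most two elements, and therefore preserves $\rho_3$. Applying it to the three projections shows that it belongs to $\rho_3$. This proves (T1).

(2.2) Let $(\alpha,\beta)$ and $(\gamma,\delta)$ be joined in $\mathcal M$. Following Takhanov, consider the invariant relation

$$\sigma:=\{(f(\alpha,\beta),f(\delta,\gamma)):f\in\mathcal F\text{ binary}\}\subseteq\{\alpha,\beta\}\times\{\gamma,\delta\}.$$

It contains $(\alpha,\delta)$ and $(\beta,\gamma)$. We check that it does not contain $(\beta,\delta)$. Take $g,h\in\mathcal F$ with $g\downarrow(\alpha,\beta)$ and $h\downarrow(\gamma,\delta)$, and put

$$\varphi(x,y):=g(h(x,y),h(y,x)),\qquad \psi(x,y):=h(g(x,y),g(y,x)).$$

Both operations are commutative on both pairs, with $\varphi\downarrow(\gamma,\delta)$ and $\psi\downarrow(\alpha,\beta)$. As the two nodes are joined, $\varphi\downarrow(\beta,\alpha)$ and $\psi\downarrow(\delta,\gamma)$. If some $f\in\mathcal F$ had $f(\alpha,\beta)=\beta$ and $f(\delta,\gamma)=\delta$, we would get $f(\varphi,\psi)\downarrow(\alpha,\beta)$ and $f(\varphi,\psi)\downarrow(\gamma,\delta)$, which is impossible.

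Suppose that $\mathcal M$ has a cycle $(\alpha_j,\beta_j)$, $j\in\mathbb Z_\ell$, with ℓ odd. The relation $\sigma_j$ of its $j$-th edge consists of

$$\sigma'_j:=\{(\alpha_j,\beta_{j+1}),(\beta_j,\alpha_{j+1})\}$$

and possibly $(\alpha_j,\alpha_{j+1})$. If $\sigma_j=\sigma'_j$ for all $j$, then the composition $\{(\alpha_0,\beta_0),(\beta_0,\alpha_0)\}$ is invariant. But an operation $g\downarrow(\alpha_0,\beta_0)$ does not preserve it.

So we may assume $|\sigma_0|=3$. Each $\sigma'_j$ is a face of $\sigma_j$, hence definable. The composition of $\sigma_0,\sigma'_1,\dots,\sigma'_{\ell-1}$ is $N_{\alpha_0\beta_0}$, a contradiction. This proves (T2), and so optimization is polynomial.

(2.3) Let $L$ be a nonempty list of solutions, and order the variables. Every solution outside $L$ has a shortest initial segment which is not an initial segment of a member of $L$. There are at most $|L|\,|V|\,|D|$ candidates for this segment, and each can be enforced by large costs. So we can optimize over $\mathrm{Sol}(I)\setminus L$ in polynomial time (cf. Angulo, Ahmed, Dey and Kaibel [**1**, 2015]).

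The list $L$ is a face if and only if the system

$$c^T\chi^a=c_0\quad(a\in L),\qquad c^T\chi^a\le c_0-1\quad(a\in\mathrm{Sol}(I)\setminus L)$$

has a solution $(c,c_0)$. We have just solved its separation problem. Its feasibility can therefore be decided in polynomial time by the ellipsoid method (Grötschel, Lovász and Schrijver [**12**, 1988]). Thus (i) holds. ∎

**Corollary 4.2.** *It is coNP-complete to decide whether three given clique partitionings of $K_n$ form a face of $\mathcal P_n$.*

**Proof:** By the Claim above, it suffices to exhibit the stable set polytope of a simple graph $G$ as a face of $\mathcal P_n$. The nodes of $K_n$ are the edges of $G$, together with two nodes $v',v''$ for each node $v$ of $G$. Let $Q_v$ consist of $v'$ and the edges of $G$ at $v$. We pass to a face three times.

First, set $x=0$ on every pair which lies in no $Q_v$ and is not of the form $v'v''$. Then $x_{v'v''}+x_{v'e}\le1$ is valid for each edge $e$ at $v$, and we impose equality. After that, $x_{ef}\ge x_{v'e}$ is valid for distinct edges $e,f$ at $v$, and again we impose equality.

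A member of the resulting face contains, for each $v$, either all pairs of $Q_v$ and not $v'v''$, or $v'v''$ and no pair of $Q_v$. The nodes $v$ of the first kind form a stable set, since two adjacent ones $u,v$ would force $x_{u'v'}=1$. Every stable set arises in this way, since two of the sets $Q_v$ share at most one element. The correspondence is affine in both directions. ∎

## 5. Concluding Remarks

Assuming P ≠ NP, Theorems 3.1 and 4.1 divide the finite sets Γ into three classes.

| Example on $\{0,1\}$ | Adjacency | Triangles | Optimization |
|---|---|---|---|
| $x\le y$ | polynomial | polynomial | polynomial |
| $x+y\le1$ | polynomial | coNP-complete | NP-hard |
| $x+y+z\le2$ | coNP-complete | coNP-complete | NP-hard |

The classification concerns all systems over a given Γ. A structured subfamily can be easier, as the polytopes $\mathcal P_n$ show in comparison with Corollary 3.4. Families described by constraints of unbounded arity, such as the travelling salesman polytopes, also lie outside its scope. It would be interesting to find a corresponding classification when a fixed axiom is imposed on all tuples of an $n$-element set, as it is for the clique partitioning, linear ordering and partial order polytopes.
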